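# Tight Bounds for the Parking Permit Problem with Progressive Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the progressive leasing model of Feldkord, Markarian and Meyer auf der Heide, the price of each of $K$ lease types moves by at most 1 per day. Let $L\ge1$ bound the length of the longest lease divided by its lowest price. If the demands are known in advance and the ratios between prices are fixed, we show that the optimal competitive ratio is $\Theta(\sqrt L)$, with or without randomization. This lies below both the upper bound and the lower bound previously stated for this setting. If either assumption is dropped and $K\ge2$, the ratio is $\Theta(K+L)$ for deterministic and $\Theta(\log K+L)$ for randomized algorithms. Given a known price floor and a mild bound on daily changes, we extend the first result to every concave modulus of continuity of the price curve.

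**Keywords:** Online algorithms · Leasing · Parking permit problem · Price fluctuation · Lower bounds

## 1 Introduction

A company that leases equipment often knows when it will need the equipment, but not what a lease will cost by then. It can renew early when the price looks good and waste the rest of its current lease, or it can wait and risk a higher price.

The basic model of leasing is Meyerson's Parking Permit Problem [8]. Every rainy day must be covered by a lease, and there are $K$ lease types, of lengths $l_1<\dots<l_K$. Feldkord, Markarian and Meyer auf der Heide [6] introduced changing prices into this model. In their *progressive* model, each price moves by at most 1 per day. Writing $C_k$ for the lowest price of type $k$, they obtain the deterministic ratio $\Theta(K+l_K/C_K)$.

They then add two assumptions: the algorithm has a *full weather forecast*, and the *ratios between prices are fixed*. For this setting they state an upper bound of $O(1+l_K/C_1)$ and a lower bound of $\Omega(l_K/C_K)$. It is the only entry of their summary table with a gap. They also raise the question of what randomization can achieve.

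**Our Contribution.** We determine the competitive ratio of the progressive model, up to constant factors, under every combination of the two assumptions.

As in [6], an algorithm is $c$-competitive if $\mathcal C_{Alg}\le c\cdot\mathcal C_{Opt}+\alpha$ on all inputs. The constant $\alpha$ may depend on the lease lengths, but not on the sequence of demands and prices. For randomized algorithms, $\mathcal C_{Alg}$ is the expected cost against an oblivious adversary. For $L\ge1$ we consider inputs with $l_K/C_K\le L$, and tight bounds refer to the worst list of at most $K$ lease lengths.

- With a forecast and fixed price ratios, the ratio is $\Theta(\sqrt L)$ (Sect. 3). The upper bound is deterministic and independent of $K$. The lower bound holds for randomized algorithms, one lease type, and rain on every day.
- If either assumption is dropped and $K\ge2$, the ratio is $\Theta(K+L)$ deterministically and $\Theta(\log K+L)$ with randomization (Sect. 4). Thus a forecast alone improves the worst case by at most a constant factor.
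- With a forecast, fixed ratios, a known price floor and a mild bound on daily changes, the ratio is given by a simple formula in the modulus of continuity of the price curve (Sect. 5).

Under the above definition of competitiveness, the first result contradicts the $\Omega(l_K/C_K)$ bound in [6, Theorem 8]. We explain the discrepancy after the proof of Theorem 2.

## 2 Related Work and Background

**Related Work.** For constant prices, Meyerson [8] has shown that the deterministic and randomized ratios are $\Theta(K)$ and $\Theta(\log K)$. Coester and Turoczy [3] have sharpened these to exactly $K$ and to $\ln K+\ln\ln K+O(1)$. Our algorithm in Sect. 4 uses the multiplicative updates of Buchbinder and Naor [2] and the lossless rounding of [3].

Bienkowski [1] has studied ski rental with a changing rental price, under several degrees of knowledge about the end of the season. Epstein and Zebedat-Haider [5] have considered changing rents over a fixed horizon.

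Square-root ratios are familiar from online search in a known price range, studied by El-Yaniv et al. [4]. Lorenz et al. [7] have shown that randomization does not remove the square root for a buyer. In search problems the quantity to be bought is fixed. In leasing it is not, since the day of a purchase determines which demands it serves. We are not aware of any improvement on [6] for progressive prices.

**Background.** The input has days $1,\dots,T$, and all intervals are intervals of integers. On day $t$ the algorithm learns the weather and the prices $p_k(t)>0$. A lease of type $k$ bought that day covers $[t,t+l_k)$. Start days are unrestricted, that is, we do not assume the interval model. Prices respect economy of scale: on each day, $p_k(t)/l_k$ is non-increasing in $k$. We write $l=l_K$.

*Fixed Ratios:* We have $p_k(t)=a_k\lambda(t)$ with $a_K=1$. We call $a_k$ the *weight* of a lease of type $k$. The weights can be read off on day 1.

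*Modulus:* A modulus is a non-decreasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive. A curve $\lambda$ *obeys* $\omega$ if $|\lambda(t)-\lambda(s)|\le\omega(|t-s|)$ for all $s,t$. Progressive prices obey $\omega(x)=x$.

Our lower bounds consist of arbitrarily many rounds, so an additive constant does not affect them. When the rounds are random, Yao's principle lets us restrict attention to deterministic algorithms. We use one earlier result.

**Fact 1** ([8]; see also [3])**.** *For every $n$ there are a horizon $H$ and a list of $n$ lease types, with constant prices and economy of scale, such that every deterministic algorithm has $\mathcal C_{Alg}\ge r\cdot\mathcal C_{Opt}>0$ on some weather sequence of $H$ days, where $r=\Omega(n)$. The same holds for randomized algorithms with $r=\Omega(\log n)$.*

## 3 Full Weather Forecast and Fixed Price Ratios

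We begin with the lower bound, stated for a general modulus for later use. The price returns to its minimum at regular intervals until, without warning, it stays high for almost a whole lease length. The optimum renews at the last minimum. The algorithm cannot recognize that minimum in time.

**Theorem 1** *(Lower Bound)***.** *Let $\omega$ be a modulus, $C>0$, and $l,\delta$ positive integers. Suppose there is one lease type, of length $l$, whose price obeys $\omega$ and has minimum $C$, and that every day is rainy. Every randomized algorithm, even one that knows all this, has a competitive ratio of at least*
$$\frac1{96}\min\Big\{\frac l\delta,\ \frac{\omega(\delta)}C\Big\}.$$
*In particular, for progressive prices with $C=l/L$ and $l\ge\sqrt L$, the ratio is at least $\sqrt L/192$.*

*Proof.* The bound is trivial if $2\delta>l$. Otherwise let $N=\lfloor l/(2\delta)\rfloor\ge l/(4\delta)$ and $z_j=2\delta j$.

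A round has $2l$ days, numbered from 0. In each round we draw $\tau$ uniformly and independently from $\{1,\dots,N\}$, and declare $z_0,\dots,z_\tau$ and $z_\tau+l$ to be *sale days*. With $Z$ the set of sale days of all rounds, the price is
$$\lambda(t)=C+\omega(\operatorname{dist}(t,Z)).$$
This curve obeys $\omega$ by subadditivity. Since day 0 is always a sale day, earlier rounds reveal nothing about $\tau$. Leases bought on days $0$, $z_\tau$ and $z_\tau+l$ cover the round, so the optimum pays at most $3C$ per round.

Fix a deterministic algorithm and the earlier rounds. Let $S$ be the set of $j\in\{1,\dots,N\}$ such that, when $\tau=N$, the algorithm buys a lease in $E_j=(z_j-\delta,z_j+\delta]$. For every $\tau$, the prices up to day $z_\tau+\delta$ agree with those for $\tau=N$. Hence so do the algorithm's purchases.

1. Suppose $|S|>N/2$. If $\tau$ is the $i$-th smallest element of $S$, the algorithm buys at least $i$ leases in the round. Its expected cost is at least $C|S|^2/(2N)\ge CN/8$.
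2. Suppose $|S|\le N/2$. With probability at least $1/2$, the algorithm buys nothing in $E_\tau$. To cover day $z_\tau+l-\delta$, it must then buy in $(z_\tau+\delta,\,z_\tau+l-\delta]$. These days have distance at least $\delta$ from $Z$, so its expected cost is at least $\omega(\delta)/2$.

Dividing by $3C$ gives the first claim. For the second, take $\omega(x)=x$ and $\delta=\lceil l/\sqrt L\rceil\le 2l/\sqrt L$. □

To match this bound, an algorithm must judge when an early renewal is worth its price. Counting the extra days it covers is not enough. A very short extension can be valuable if it covers the last demands before a long dry period. We therefore also count the time until comparable demand appears again.

For an interval $I$, let $g(I)$ be the least total weight of leases covering the rainy days of $I$. The algorithm can compute $g$ from the forecast. The function $g$ is monotone and subadditive, and $g(I)\le\lceil|I|/l\rceil$. By shifting leases to the right, we may assume that each lease of such a cover starts on a rainy day of $I$.

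For $J=[e,u)$ with $g(J)>0$, let $v$ be the largest integer in $[u,u+l]$ with $g([u,v))\le g(J)/2$. We call $[e,v)$ the *shadow* of $J$ and define
$$\operatorname{val}(J)=g(J)\cdot(v-e).$$
If $J$ is empty or contains no rainy day, then $\operatorname{val}(J)=0$.

With Sect. 5 in mind, we assume only that
$$|\lambda(t)-\lambda(s)|\le A+|t-s|\quad\text{for all }s,t,\tag{1}$$
where $A\ge0$ is known. Progressive prices satisfy (1) with $A=0$. For a parameter $m_0>0$, put
$$m(t)=\min\{m_0,\lambda(1),\dots,\lambda(t)\},\qquad \beta(t)=\sqrt{l/m(t)},\qquad \Lambda(t)=\lambda(t)+4A.$$

**Algorithm.** Time is divided into consecutive *phases*. A phase that starts on day $s$ has length $h=\lceil\Lambda(s)/8\rceil$. The algorithm keeps a *frontier* $e$, initially 1. On day $t$ it does the following.

1. Set $e\leftarrow\max\{e,t\}$.
2. While some type $k$ has $\operatorname{val}([e,t+l_k))\ge\beta(t)\,p_k(t)$, buy it and set $e\leftarrow t+l_k$. These are the *early purchases*.
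3. If a phase $P=[t,t+h)$ starts today, let $U_P=[e,t+h)$. Choose a cover of the rainy days of $U_P$ that has weight $g(U_P)$ and whose leases start on such days. Buy each of these leases when its start day comes. These are the *planned purchases*.

The days in $[t,e)$ are always covered by early purchases, so the solution is feasible.

**Theorem 2** *(Upper Bound)***.** *For progressive prices with a full weather forecast and fixed ratios, the algorithm with $A=0$ and $m_0=l$ satisfies*
$$\mathcal C_{Alg}\le(45+48\sqrt L)\,\mathcal C_{Opt}+27\,l_K.$$
*It does not need to know $L$. If $L$ is known, the choice $m_0=l/L$ removes the additive term.*

Let $m_*=\min\{m_0,C_K\}$. We bound the two kinds of purchases separately, assuming only (1).

**Lemma 1.** *The early purchases cost at most $12\sqrt{l/m_*}\;\mathcal C_{Opt}+27\sqrt l\,(\sqrt{m_0}-\sqrt{m_*})$.*

*Proof.* Let the $i$-th early purchase be made on day $t_i$ and move the frontier across $J_i=[e_i,u_i)$, with shadow $[e_i,v_i)$. The $J_i$ are disjoint and ordered from left to right. Moreover $J_i\subseteq[t_i,t_i+l)$ and $v_i\le t_i+2l$.

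Fix an integer $x$, and let $i_1<\dots<i_n$ be the purchases whose shadows contain $x$. Each of them has $x-2l<t_i\le x$, and hence $J_i\subseteq W_x:=(x-2l,x+l)$.

For $j\le n-2$, the interval $J_{i_{j+1}}$ lies in $[u_{i_j},e_{i_n})$, and $e_{i_n}\le x<v_{i_j}$. The definition of a shadow gives $g(J_{i_{j+1}})\le g(J_{i_j})/2$. Summing this geometric series and bounding the last term separately, we obtain
$$\sum_{j=1}^n g(J_{i_j})\le3g(W_x).$$

Extend $m$ by $m_0$ before day 1 and by $m_*$ after day $T$. It is non-increasing, so the early purchases cost at most
$$\sum_i\frac{\operatorname{val}(J_i)}{\beta(t_i)}\le\frac3{\sqrt l}\sum_{x\in\mathbb Z}g(W_x)\sqrt{m(x-2l)}.\tag{2}$$

A lease of the optimum meets at most $4l$ of the windows $W_x$. If it meets $W_x$, its price is at least $m(x+l)$ times its weight. Hence $\sum_x g(W_x)\,m(x+l)\le4l\,\mathcal C_{Opt}$, and therefore
$$\sum_x g(W_x)\sqrt{m(x+l)}\le\frac{4l}{\sqrt{m_*}}\,\mathcal C_{Opt}.$$
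Since $g(W_x)\le3$, telescoping gives
$$\sum_x g(W_x)\Big(\sqrt{m(x-2l)}-\sqrt{m(x+l)}\Big)\le9l\,(\sqrt{m_0}-\sqrt{m_*}).$$
Adding the last two bounds and substituting into (2) proves the lemma. □

**Lemma 2.** *The planned purchases cost at most $\big(45(1+4A/C_K)+36\sqrt{l/m_*}\big)\,\mathcal C_{Opt}$.*

*Proof.* For a phase $P=[s,s+h)$, let $N_P$ be the set of days $x$ with $|x-s|\le2h-2$. Both $2h-2$ and $A$ are at most $\Lambda(s)/4$. By (1),
$$\tfrac12\Lambda(s)\le\Lambda(x)\le\tfrac32\Lambda(s)\quad\text{for }x\in N_P.$$
Every day of $P$ lies in $N_P$, so the planned purchases of $P$ cost at most
$$\tfrac32\Lambda(s)\,g(U_P)\le12h\,g(U_P).\tag{3}$$
Let $o_P$ be the total weight of the leases that the optimum buys in $N_P$. Call $P$ *local* if $g(U_P)\le3o_P$.

*Local phases.* Fix a day $x$ and consider the phases with $x\in N_P$. Their start days $s$ satisfy $\Lambda(s)\le2\Lambda(x)$ and $|s-x|\le\Lambda(s)/4\le\Lambda(x)/2$. Apart from the last one, these phases therefore have total length at most $\Lambda(x)$. As $\Lambda(s)\le8h$, the values $\Lambda(s)$ of all these phases sum to at most $8\Lambda(x)+2\Lambda(x)$.

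Use the left side of (3), and sum over the leases of the optimum, of type $k$ and bought on day $x$. The local phases cost at most
$$\tfrac32\cdot3\cdot10\sum_{(k,x)}a_k\Lambda(x)\le45\,(1+4A/C_K)\,\mathcal C_{Opt}.$$

*Other phases.* Let $P=[s,s+h)$ have $g(U_P)>3o_P$, and write $U_P=[e_P,s+h)$, where $s\le e_P\le s+h-1$. The leases that the optimum buys in $N_P$ cannot cover all rainy days of $U_P$. So one of these days is covered by a lease that it buys before $N_P$.

Among the leases that the optimum buys before $N_P$, choose one that expires last, and *assign* $P$ to it. Let this lease have type $k$ and cover $[t,u)$. Then
$$t\le s-2h+1,\qquad u>e_P,\qquad g([u,s+2h-1))\le o_P.$$
The last inequality holds because the optimum can cover the rainy days of that interval only by leases bought in $N_P$.

Let $e$ be the frontier at the end of day $t$, so $e\le e_P$. Put $J=[e,u)$. This interval depends only on the chosen lease. Since Step 2 stopped on day $t$,
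$$\operatorname{val}(J)<\beta(t)\,p_k(t).\tag{4}$$
From $U_P\subseteq J\cup[u,s+2h-1)$ we get $3o_P<g(U_P)\le g(J)+o_P$. Thus
$$o_P<\tfrac12g(J)\qquad\text{and}\qquad g(U_P)\le\tfrac32g(J).$$

Let $[e,v)$ be the shadow of $J$. We claim that $v\ge s+2h-1$. This is clear if $u\ge s+2h-1$. Otherwise $s+2h-1$ lies in $[u,u+l]$, because $u>s$ and $l\ge u-t\ge2h$. Since $g([u,s+2h-1))<g(J)/2$, the claim follows from the definition of $v$.

The shadow therefore contains $[s+h-1,s+2h-1)$. In particular, it has length at least $h$ and contains the last day of $P$.

Now consider all phases assigned to this lease. The first has length at most $v-e$. The shadow contains the last day of each of them, so it contains all but the first entirely. Their total length is thus at most $2(v-e)$. By (3) and (4), together they cost at most
$$12\cdot2(v-e)\cdot\tfrac32g(J)=36\operatorname{val}(J)\le36\sqrt{l/m_*}\;p_k(t).$$
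Summing over the leases of the optimum completes the proof. □

*Proof of Theorem 2.* The two lemmas give
$$\mathcal C_{Alg}\le\Big(45\big(1+\tfrac{4A}{C_K}\big)+48\sqrt{l/m_*}\Big)\mathcal C_{Opt}+27\sqrt l\,(\sqrt{m_0}-\sqrt{m_*}).\tag{5}$$
Set $A=0$. For $m_0=l$ we have $l/m_*\le L$, and the last term is at most $27l$. For $m_0=l/L$ we have $m_*=m_0$, and the last term vanishes. □

**Remark.** The proof of [6, Theorem 8] produces a cost difference of order $l_K$ within one period of the longest lease. A single such difference is absorbed by the additive constant, and Theorem 2 shows that repeating the construction cannot give a ratio of order $L$. The linear bound thus fails if an additive constant is allowed, and also if $L$ is known. We make no claim about algorithms that are granted neither.

## 4 Unknown Weather or Changing Price Ratios

We now show that Theorem 2 needs both of its assumptions. The main observation is that prices can imitate weather. A rainy day on which a one-day lease is very cheap is almost as harmless as a sunny day.

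**Theorem 3** *(Lower Bound)***.** *Let $K\ge2$ and $L\ge1$, and let prices be progressive. Suppose that either (a) the ratios are fixed but there is no forecast, or (b) there is a full forecast but the ratios may change. Then the competitive ratio is $\Omega(K+L)$ for deterministic and $\Omega(\log K+L)$ for randomized algorithms, even if $L$ is known.*

*Proof.* It suffices to prove the bounds in $L$ and in $K$ separately.

*The bound in $L$.* We use the rising and falling price curve of [6, Theorem 5]. Take an even $l\ge2L^2$ and let $C=l/L$. A round has days $0,\dots,2l-1$. On day $t$, a lease of length $l$ costs $C+\min\{t,2l-t\}$. Only day $l-1$ can be rainy, so leases from earlier rounds are useless.

For (a), this is the only lease type, and day $l-1$ is rainy with probability $1/L$. A deterministic algorithm either buys earlier and pays at least $C$, or pays at least $l$ with probability $1/L$. Its expected cost is at least $C$, while that of the optimum is $C/L$.

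For (b), day $l-1$ is always rainy, and we add a lease of length 1. With probability $1-1/L$ its price is 2 throughout the round. Otherwise its price is
$$2+\max\{0,\ l/2-|t-(l-1)|\}.$$
Economy of scale holds because the long lease never costs more than $2l$.

The two cases agree up to day $l/2-1$. An algorithm that has bought the long lease by then pays at least $C$. Any other algorithm pays at least $l/2$ with probability $1/L$. Its expected cost is thus at least $C/2$. The expected cost of the optimum is at most $2+C/L\le2C/L$, so the ratio is at least $L/4$.

*The bound in $K$.* Take the list of Fact 1 with $K-1$ types, of lengths $d_k$ and prices $c_k$, together with its horizon $H$ and ratio $r$. Scale the prices so that $c_{K-1}=d_{K-1}$. The longest lease then costs 1 per day, as is permitted for every $L\ge1$. For (a), it suffices to repeat the hard sequences, each preceded by $d_{K-1}$ sunny days.

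For (b), let $c=c_1\ge1$ and $n=\lceil3c\rceil$, and let $M$ be a large multiple of 3. We offer leases of length $Md_k$ at constant price $Mc_k$. We also offer a lease of length 1, called a *ticket*.

A round consists of $Md_{K-1}$ sunny days followed by $H$ blocks of $M$ days. Each block has $n$ consecutive rainy days, with at least $M/3$ sunny days on either side. The number of rounds and all rainy days are announced in advance.

A weather sequence $w$ of $H$ days is encoded in the ticket price, which is normally $c$. If day $i$ of $w$ is rainy, then within block $i$ the price climbs to $Mc/n$, stays there on the rainy days, and returns to $c$. This is possible with progressive prices, because $Mc/n\le M/3$. Economy of scale holds because $c\ge c_1/d_1$.

An offline algorithm can stretch an optimal solution for $w$, and use tickets in the blocks that encode sunny days. If $w$ has a rainy day and $M$ is large enough, it pays at most
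$$M\,\mathcal C_{Opt}(w)+Hnc\le2M\,\mathcal C_{Opt}(w).\tag{6}$$

Fix an online algorithm Alg and the inputs of the earlier rounds. We derive an online algorithm $B$ for the list of Fact 1. After learning the weather of day $i$, it simulates Alg to the end of block $i$. If day $i$ is rainy and not yet covered by $B$, there are two cases.

- Some lease of Alg of length $Md_k$ covers a rainy day of block $i$. Then $B$ *copies* it by buying type $k$.
- Otherwise Alg has paid at least $Mc$ for tickets in block $i$. Then $B$ buys type 1.

A lease of length $Md_k$ meets at most $d_k+1$ consecutive blocks. Its copies are at least $d_k$ days apart, so there are at most two of them. Leases from earlier rounds expire before the first block. Hence Alg pays in this round at least $M/2$ times the cost of $B$.

Now choose the sequence $w$ that Fact 1 provides for $B$. By (6), the ratio in this round is at least $r/4$. If Alg is randomized, then $B$ simulates its random choices in the earlier rounds as well. So $w$ does not depend on their outcomes, and the adversary is oblivious. □

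The matching algorithm treats a lease according to its price per day. If this price is large, it changes by only a constant factor during the lease, and primal-dual methods apply. Otherwise we limit our spending during the lease by means of a single savings account. The deterministic version recovers the $O(K+L)$ bound of [6].

**Algorithm.** Let $R=2\ln(K+1)$. For each type $k$, divide time into *blocks* of $l_k$ days. For such a block $B$ with first day $s$, put $q(B)=p_k(s)+l_k$. This bounds the price of type $k$ throughout $B$.

Each day $d$ has a variable $y_d$, initially 0. Write $y(I)=\sum_{d\in I}y_d$ and
$$x_B=\frac{(K+1)^{y(B)/q(B)}-1}{K}.$$
Type $k$ is *cheap* on day $d$ if $p_k(d)\le2l_k$. Let $\pi(d)$ be the price of the shortest cheap type, or $\infty$ if there is none. The account has balance $b$, initially 0.

On each rainy day $d$ that is not covered by a lease paid from the account, do the following.

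1. Let $X=\sum_{B\ni d}x_B$. While $b<\pi(d)$ and $\sum_{B\ni d}x_B<1$, raise $y_d$ continuously, and raise $b$ at $R$ times that rate. Let $\Delta_B$ be the resulting increase of $x_B$.
2. If $b\ge\pi(d)$, buy the shortest cheap type and pay for it from the account.
3. If no block containing $d$ has been *selected* so far, select at most one, choosing $B\ni d$ with probability $\Delta_B/(1-X)$. If a block is selected, buy a lease of its type.

**Theorem 4** *(Upper Bound)***.** *For progressive prices, without a forecast, fixed ratios or knowledge of $L$, this algorithm is $\max\{24\ln(K+1),8L\}$-competitive. A deterministic version is $\max\{12K,8L\}$-competitive.*

*Proof.* The values $x$, $y$ and $b$ do not depend on the random choices. New blocks start with $x_B=0$, so $\sum_{B\ni d}x_B\le1$ always holds on the current day $d$. In particular, $y(B)\le q(B)$ for every block.

At most one selected block contains the current day. By induction, each block $B$ has been selected with probability $x_B$. Indeed, the condition in Step 3 then holds with probability $1-X$, so $B$ is newly selected with probability $\Delta_B$. The lease bought for a block covers the rest of that block. Hence if Step 2 does not cover $d$, then $\sum_{B\ni d}x_B=1$ and $d$ is covered with probability 1.

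Let $Y=\sum_d y_d$. While $y_d$ grows, $\sum_Bq(B)x_B$ grows at rate
$$\ln(K+1)\sum_{B\ni d}\big(x_B+\tfrac1K\big)\le R.$$
So Step 3 costs at most $RY$ in expectation. Step 2 costs at most the total deposit, which is $RY$. Thus $\mathcal C_{Alg}\le2RY$.

Consider a lease of the optimum, of type $k$ and price $p$, covering $I=[t,t+l_k)$.

1. Suppose $p>l_k$. Then $I$ meets at most two blocks of type $k$, each with $q(B)\le p+2l_k\le3p$. Hence $y(I)\le6p$.
2. Suppose $p\le l_k$ and $y(I)>0$. Type $k$ is cheap throughout $I$, so $\pi\le2l_k$ on $I$. Let $d$ be the last day of $I$ with $y_d>0$. After Step 1 on that day, the balance is at most $2l_k$. The leases paid from the account during $[t,d)$ are pairwise disjoint and do not cover $d$. Their total length is therefore at most $l_k$, and their total price at most $2l_k$. So the deposits during $I$ satisfy $R\,y(I)\le4l_k$. Economy of scale gives $p/l_k\ge p_K(t)/l_K\ge1/L$, and hence $R\,y(I)\le4Lp$.

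The leases of the optimum cover all days with $y_d>0$. It follows that $\mathcal C_{Alg}\le\max\{12R,8L\}\,\mathcal C_{Opt}$.

For the deterministic version, put $R=K$. Raise $y_d$ while $b<\pi(d)$ and $y(B)<q(B)$ for all $B\ni d$. In place of Step 3, buy a lease of the type of $B$ when $y(B)$ reaches $q(B)$. The solution is feasible, and these purchases cost at most $\sum_By(B)=KY$. The rest of the analysis is unchanged. □

## 5 Generalizations

With a forecast and fixed ratios, prices that move arbitrarily within a factor $f$ lead to a ratio of $\Theta(f)$ [6]. A progressive price can move by a factor of about $L$ during one lease, yet the ratio is only $\Theta(\sqrt L)$. Both are cases of one formula.

**Corollary 1** *(Tight Bound)***.** *Assume a full weather forecast and fixed ratios. Let $\lambda$ obey a known modulus $\omega$ and be at least a known value $C>0$, where $\omega(1)\le lC$. For the worst list of lease types with longest length $l$, the optimal deterministic and randomized ratios are both $\Theta(\rho)$, with absolute constants, where*
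$$\rho=\min_{\delta\in\{1,\dots,l\}}\Big(\frac l\delta+\frac{\omega(\delta)}C\Big).$$

*Proof.* For the lower bound, let $\delta\le l$ be the largest positive integer with $\omega(\delta)/C\le l/\delta$. It exists because $\omega(1)\le lC$, and it gives $\rho\le2l/\delta$. If $\delta=l$, there is nothing to prove. Otherwise
$$\frac{\omega(\delta+1)}C>\frac l{\delta+1}\ge\frac\rho4,$$
and Theorem 1, applied with $\delta+1$, gives a ratio of at least $\rho/384$.

For the upper bound, let $\delta$ attain the minimum. If $\omega(\delta)=0$, prices are constant and the problem is offline. Otherwise, concavity and monotonicity give $\omega(x)\le\omega(\delta)(1+x/\delta)$. After all prices are multiplied by $\delta/\omega(\delta)$, condition (1) holds with $A=\delta$, and $\lambda$ is at least $m_0:=C\delta/\omega(\delta)$. By (5), the ratio is at most
$$45\Big(1+\frac{4\omega(\delta)}C\Big)+48\sqrt{\frac l\delta\cdot\frac{\omega(\delta)}C}=O(\rho).\qquad\square$$

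For example, let $\omega(x)=fC\,(x/l)^\gamma$ for $x>0$, where $0\le\gamma\le1$ and $1\le f\le l^{1+\gamma}$. Balancing the two terms of $\rho$ gives the ratio $\Theta(f^{1/(1+\gamma)})$. This is $\Theta(f)$ for arbitrary jumps, $\Theta(f^{2/3})$ for changes bounded by the square root of the elapsed time, and $\Theta(\sqrt f)$ for changes at bounded speed.

## 6 Concluding Remarks and Future Work

The table lists the optimal ratios for progressive prices, with at most $K\ge2$ lease types and $l_K/C_K\le L$. The deterministic bound $\Theta(K+L)$ for unknown rainy days goes back to [6].

| Rainy days | Price ratios | Deterministic | Randomized |
|---|---|---|---|
| Unknown | Fixed or changing | $\Theta(K+L)$ | $\Theta(\log K+L)$ |
| Known | Changing | $\Theta(K+L)$ | $\Theta(\log K+L)$ |
| Known | Fixed | $\Theta(\sqrt L)$ | $\Theta(\sqrt L)$ |

Randomization reduces the dependence on the number of lease types, but in no case the order of the dependence on price changes. The latter drops only when a forecast and fixed ratios are combined.

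It would be interesting to know how the ratio passes from $\sqrt L$ to $L$ when the price ratios may drift within a bounded factor. Another question is whether the square-root bound extends to Set Cover Leasing or Facility Leasing when all prices follow a common curve. Our analysis relies on a single frontier describing what has been covered, which fails for several resources.

## References

1. Bienkowski, M.: Price fluctuations: to buy or to rent. In: WAOA 2009. LNCS, vol. 5893, pp. 25–36. Springer (2010)
2. Buchbinder, N., Naor, J.: Online primal-dual algorithms for covering and packing problems. In: ESA 2005, pp. 689–701. Springer (2005)
3. Coester, C., Turoczy, A.: Primal-dual online algorithms for the parking permit problem. In: ESA 2026. LIPIcs, vol. 388, pp. 81:1–81:16 (2026). arXiv:2607.08262
4. El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica **30**(1), 101–139 (2001)
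5. Epstein, L., Zebedat-Haider, H.: Rent or buy problems with a fixed time horizon. In: MFCS 2013. Springer (2013)
6. Feldkord, B., Markarian, C., Meyer auf der Heide, F.: Price fluctuation in online leasing. In: COCOA 2017, Part II. LNCS, vol. 10628, pp. 17–31. Springer (2017)
7. Lorenz, J., Panagiotou, K., Steger, A.: Optimal algorithms for $k$-search with application in option pricing. Algorithmica **55**(2), 311–328 (2009)
8. Meyerson, A.: The parking permit problem. In: FOCS 2005, pp. 274–284 (2005)
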